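# A Direct Proof That Product Extensions of Finite Distributions Have Maximum Entropy

Claude

*Autonomous unpublished manuscript*

Lewis (1959) showed that if a product of lower order distributions on a finite set of sequences reproduces those distributions, then it has the greatest entropy of all distributions that do so. This paper proves the result by one differentiation and a comparison of signs. Zero probabilities are allowed, the factors need no special order, and the maximum is shown to be unique.

The shortest earlier proof known to us passes through the bound $\log u\le u-1$ and Gibbs' inequality. Both steps are removed here, and the only inequality needed for the logarithm is that it increases. The saving is modest, and the devices used are classical.

## I. INTRODUCTION

A table of the joint probabilities of many variables is usually too large to keep. One remedy is to keep the tables of a few small groups of variables and to multiply them, with suitable conditioning, when a joint probability is wanted. Lewis (1959) justified this practice by proving that such a product, provided it agrees with the stored tables, contains the least information of all distributions that agree with them.

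His proof rests on Gibbs' inequality, which he quotes from the literature. That inequality carries all the analytic content of the result, so a complete account has to prove it first. The proof below does without it. We move along a straight line from the product to any competing distribution and observe that the information rises the whole way.

Sections II and III give the definitions, and Section IV contains the entire proof. Section V compares it with earlier proofs. Section VI recovers Lewis's rule for choosing between two products.

## II. MEASURES OF INFORMATION AND CLOSENESS

Let $x=(x_1,\dots,x_n)$, where each variable takes finitely many values, and let $M$ be the number of such sequences. In Lewis's binary case $M=2^n$. Logarithms are natural, which only fixes the unit, and $0\log 0=0$. The entropy and the information of a distribution $Q$ are

$$H(Q)=-\sum_x Q(x)\log Q(x),\qquad I(Q)=\log M-H(Q).$$

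Least information thus means greatest entropy. The closeness of an approximation $P'$ to the true distribution $P$ is measured by

$$I_{P-P'}=\sum_{x:\,P(x)>0}P(x)\log\frac{P(x)}{P'(x)}.$$

This last quantity plays no part in the main proof.

## III. EXTENSIONS AND PRODUCT APPROXIMATIONS

Let $S_1,\dots,S_m$ be groups of variables, which may overlap in any way, and suppose that their distributions $P(x_{S_i})$ are stored. An *extension* is a distribution of $x$ having all of these as marginals.[^1]

Split each group $S_i$ into disjoint parts $A_i$ and $B_i$, and form the factor

$$f_i(x)=P(x_{A_i}\mid x_{B_i}).$$

If $B_i$ is empty, the factor is the stored distribution itself. Where the condition has probability zero, the table of $f_i$ may be filled with any nonnegative numbers. The function

$$P'=f_1f_2\cdots f_m$$

is called a *product approximation* if it is itself an extension.[^2] For instance, $P(x_1,x_2)P(x_3\mid x_2)$ is a product approximation for the stored tables $P(x_1,x_2)$ and $P(x_2,x_3)$.

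All that we shall use about $f_i$ is that it is nonnegative and depends only on the variables in $S_i$.

## IV. THE MINIMUM INFORMATION PROPERTY

The result to be proved is the following.

*On a finite set of sequences, let $P'$ be a product approximation, and let $Q\ne P'$ be any other extension of the same lower order distributions. Then $I(Q)>I(P')$.*

We first dispose of zeros. If $P'(x)=0$, some factor $f_i$ vanishes at $x$, so $P'$ vanishes on all sequences that agree with $x$ on $S_i$. So does $Q$, which gives this set the same probability. We may therefore restrict all sums to the sequences with $P'>0$, on which every factor is positive.

Put $D=Q-P'$. A function of a single group has the same average under $Q$ as under $P'$. Applying this to the constant $1$ and to each $\log f_i$ gives[^3]

$$\sum D=0,\qquad \sum D\log P'=0. \tag{1}$$

Hence, for $0<t<1$, where $P'+tD=(1-t)P'+tQ$ is positive,

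$$\frac{d}{dt}\,I(P'+tD)\;=\;\sum D\log(P'+tD)\;>\;\sum D\log P'\;=\;0. \tag{2}$$

The first equality uses $(u\log u)'=1+\log u$ and $\sum D=0$. The inequality holds for every term with $D\neq0$, because adding $tD$ raises the logarithm where $D$ is positive and lowers it where $D$ is negative.[^4]

Thus $I(P'+tD)$, which is continuous for $0\le t\le1$, increases strictly from $I(P')$ to $I(Q)$. This completes the proof.

## V. RELATION TO EARLIER PROOFS

The shortest earlier proof known to us is Lewis's own, completed by the textbook proof of Gibbs' inequality. It needs the same remark about zeros, which Lewis leaves implicit, and the same cancellation (1). It then takes three steps:

1. Prove $\log u\le u-1$, by differentiating and examining a sign.
2. Substitute $u=P'/Q$ on the set where $Q>0$, multiply by $Q$, and sum. This gives Gibbs' inequality, $\sum Q\log Q\ge\sum Q\log P'$.
3. Use (1) to replace the right side by $\sum P'\log P'$.

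For uniqueness, one also follows the case of equality through the first two steps.

In (2), the differentiation and sign check of the first step are applied to the information itself, and they finish the proof. No auxiliary inequality has to be stated or proved, no ratio of distributions is formed, and strictness needs no separate argument. This is the sense in which the proof is simpler. For a reader who takes $\log u\le u-1$ as given, it is no shorter than the old one. Nor is it a new principle: it is the first order test for the minimum of a convex function (Boyd and Vandenberghe, 2004, Sect. 4.2.3), carried out so that convexity need not be introduced.

Other approaches require more preparation. When the groups are the cliques of a chordal graph, one can argue by induction from the strong subadditivity of entropy; see Lauritzen and Zwiernik (2026, Proposition 3.9), who treat density operators. One can also specialize the projection theory of Csiszár (1975), of which Dymetman (2026) gives a recent account for exponential families. That theory again relies on Gibbs' inequality.

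It remains to explain why the proof of Gibbs' inequality belongs in this comparison. The reason is that Lewis's result implies it in turn. Let $p$ and $q$ be distributions of a group of variables $y$, with $p>0$ wherever $q>0$. Let a binary variable $z$ equal $1$ with probability $t$, and draw $y$ from $p$ if $z=0$ and from $q$ if $z=1$. The result for the product $P(z)P(y)$ gives, after the entropy of $z$ is cancelled,

$$(1-t)H(p)+tH(q)\le H\bigl(p+t(q-p)\bigr).$$

Subtracting $H(p)$, dividing by $t$, and letting $t$ decrease to zero yields

$$H(q)-H(p)\le-\sum(q-p)\log p,$$

which is $\sum q\log q\ge\sum q\log p$. A proof that quotes this inequality therefore quotes a statement equivalent to the result.

## VI. THE CLOSENESS OF A PRODUCT APPROXIMATION

The true distribution $P$ is one of the extensions, so it vanishes wherever $P'$ does, and (1) holds with $D=P-P'$. Let

$$H_i=-\sum_{x_{S_i}}P(x_{S_i})\log f_i$$

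be the entropy, or conditional entropy, of the $i$th factor, with terms of probability zero omitted. Then

$$H(P')=-\sum P\log P'=H_1+\cdots+H_m,$$

and consequently

$$I_{P-P'}=I(P)-I(P')=H_1+\cdots+H_m-H(P).$$

This is Lewis's closeness formula. Among product approximations to the same $P$, the closest is the one with the smallest sum $H_1+\cdots+H_m$, and that sum can be computed from the stored tables alone. Chow and Liu (1968) showed how to minimize it over products whose groups are the edges of a tree.

*Example 1. The comparison of signs.* Lewis illustrates extensions with the marginals $(\tfrac14,\tfrac34)$ and $(\tfrac12,\tfrac12)$. On the sequences $00,01,10,11$, his two extensions are the product $P'=\tfrac18(1,1,3,3)$ and $Q=\tfrac18(0,2,4,2)$. Here $D=\tfrac18(-1,1,1,-1)$, and the derivative in (2) is

$$\frac18\log\frac{(1+t)(3+t)}{(1-t)(3-t)}.$$

It vanishes at $t=0$ and is positive for $0<t<1$.

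*Example 2. The meaning of a conditional factor.* An extension must match the joint table from which a conditional factor is formed. Suppose the factors can be ordered so that each $B_i$ is empty or lies within an earlier group, as in all the product approximations Lewis displays. Then it is enough to match the conditional tables, since by induction

$$Q(x_{S_i})=Q(x_{B_i})f_i=P(x_{B_i})f_i=P(x_{S_i}).$$

For other products, matching only the conditional tables would make the result false.[^5] Let $x_1,x_2$ be independent fair digits, and let $x_3$ be a fair digit when $x_1=x_2$ and zero otherwise. The product $P(x_1)P(x_2)P(x_3\mid x_1,x_2)$ has entropy $\tfrac52\log2$. The uniform distribution on its six possible sequences has the same three factors, but the larger entropy $\log 6$.

[^1]: The definitions in Sections II and III follow Lewis (1959), who attributes the notion of an extension to J. Hartmanis.

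[^2]: This requirement is part of Lewis's definition, and hence part of the hypothesis of his result.

[^3]: The second identity is Lewis's partial summation, applied to the difference of two extensions. Where $f_i=0$, one may give $\log f_i$ any fixed finite value, since neither distribution has mass there.

[^4]: The sign of $(a-b)(\log a-\log b)$ is the familiar device of Boltzmann's $H$-theorem. Differentiation along a segment is used by Csiszár (1975), the closest precedent for the method, and by Cover and Thomas (2006, Sect. 11.6) in studying minimizers of relative entropy. Witten (2018, Sect. 3.3) uses it, with a second derivative, to prove that entropy is concave.

[^5]: Dalkey (1992) discusses the failure of the maximum entropy property for general belief networks.
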